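# Fourth-order blind identification of random arrays beyond m² sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the blind identification, from fourth-order cumulants, of an array of $m$ sensors receiving $n$ independent sources. Joint diagonalization requires $n\le m$, and the published polynomial-time guarantees for its successors stop at or below $n=m^2$. We show that this limit can be passed for random arrays. Let the array matrix have independent symmetric subgaussian entries of unit variance, let the kurtoses be of comparable magnitudes, and let $n\le m^{3-\varepsilon}$ with $m$ large. Then, with high probability, all the directional vectors are recovered up to order and scale, to any accuracy $\delta$, in $m^{O(1+n/m^2)}\log(1/\delta)$ operations. The cost is thus polynomial for $n\le Cm^2$, whatever the constant $C$.

The key step replaces the joint diagonalization of the cumulant slices by their joint majorization, which is a convex problem. The method tolerates inverse-polynomial errors in the cumulants. If the sources have unit variance and the signal covariance and cumulants are known, the assumption on the array can be replaced by a uniformly distributed row space.

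## 1 Introduction

This paper deals with blind identification in narrow-band array processing when the sources far outnumber the sensors. An array of $m$ sensors receiving $n$ sources has output
$$x(t)=\sum_{p=1}^n s_p(t)a_p+\mathbf n(t)=As(t)+\mathbf n(t).$$
The directional vectors $a_p$ are to be estimated without a model of the array manifold. For independent sources in Gaussian noise, the fourth-order cumulants of the output are
$$Q_{ijkl}=\operatorname{Cum}(x_i,\bar x_j,x_k,\bar x_l)=\sum_p k_p\,a_{ip}\bar a_{jp}a_{kp}\bar a_{lp},\tag{1}$$
where the real number $k_p$ is the kurtosis of source $p$.

Cardoso and Souloumiac [1] proved that, after whitening, joint diagonalization of the slices of $Q$ determines $A$. This result underlies their JADE algorithm. It needs linearly independent directional vectors, hence $n\le m$. Later algorithms reach a constant fraction of $m^2$ sources in polynomial time [3–7].

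The cumulants carry more information than these methods use. They have $m^2(m+1)^2/4$ real parameters and a direction has $2m-2$, which leaves room for about $m^3/8$ sources. For random arrays, a recent algorithm [8] works between $m^2$ and $m^3$ at a cost $m^{\tilde O(n/m^2)}$, where the tilde hides logarithmic factors.

We obtain the cost $m^{O(1+n/m^2)}$ for random arrays with comparable kurtoses and $n\le m^{3-\varepsilon}$. Since the exponent has no logarithm, any constant multiple of $m^2$ sources is identified in polynomial time. To our knowledge, no published fourth-order method has this guarantee. The identification is also exact throughout the range: the estimates converge geometrically to the true vectors, even when the entries of $A$ are continuously distributed and the kurtoses have unknown values and signs.

Section 2 gives the assumptions and the results. Section 3 reviews earlier approaches and introduces joint majorization. Section 4 describes the algorithm and credits the ideas it borrows. Section 5 treats sample cumulants. The proofs are in the appendices.

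## 2 Blind estimation of a wide array matrix

### 2.1 Notations and assumptions

A star denotes the conjugate transpose. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product. Costs are counted in operations on real numbers. Drawing a Gaussian variable has unit cost, and a singular value decomposition has polynomial cost.

Fix $0<\varepsilon\le1$ and $\kappa\ge3$. The letter $K$ denotes a constant which depends only on $\varepsilon,\kappa$ and may change from line to line. We assume:

**H0:** *The sources are independent and centered, with finite fourth moments. The noise is centered Gaussian, of arbitrary covariance. Sources, noise and array are mutually independent.*

**H1:** *$1/\kappa\le|k_p|\le\kappa$ for every $p$.*

**H2:** *The entries of $A$ are independent, $a_{ip}$ and $-a_{ip}$ have the same law, $E|a_{ip}|^2=1$, and $E\exp(|a_{ip}|^2/\kappa)\le2$.*

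**H3:** *$n\le m^{3-\varepsilon}$.*

Assumption H2 covers Rayleigh fading, uniform random phases and random signs.

### 2.2 Blind identifiability

The order and the scales of the columns of $A$ cannot be read from (1). Below, $\Pi$ is a permutation matrix, and $\Lambda$ is a diagonal matrix whose diagonal entries have moduli in $[1/K,K]$.

**Theorem.** *There are constants $K,m_0$, depending only on $\varepsilon,\kappa$, and a randomized algorithm with the following property. Assume H0–3 and $m\ge m_0$. The algorithm receives $n$, a number $0<\delta\le m^{-K}$, and a tensor $\hat Q$ with $\|\hat Q-Q\|_F\le\delta$. It performs at most*
$$m^{K(1+n/m^2)}\log(1/\delta)$$
*operations. With probability at least $1-1/m$ over the array and its own draws, it returns $\hat A$ such that $\|\hat A-A\Pi\Lambda\|_F\le\delta$ for some $\Pi$ and $\Lambda$.*

The error $\hat Q-Q$ may depend on $A$ in any way. With exact cumulants, $\delta$ may be taken as small as desired.

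### 2.3 Using the covariance

Suppose, as in [1], that the sources have unit variance and that the signal covariance $R_y=AA^*$ is available. Then H2 may be replaced by:

**H2′:** *$A$ has rank $d$, and its row space is uniformly distributed among the $d$-dimensional subspaces of $\mathbb C^n$.*

**Corollary.** *Assume H0, H1, H2′, $d\ge m_0$ and $n\le d^{3-\varepsilon}$. Given $n$, $R_y$, $Q$ and $0<\delta\le1/2$, one can compute $\hat A$ in $m^K+d^{K(1+n/d^2)}\log(1/\delta)$ operations so that, with probability at least $1-2/d$, $\|\hat A-A\Pi\Lambda\|_F\le\delta\|A\|$ for some $\Pi$ and $\Lambda$.*

For $d=n$, H2′ holds for every array with linearly independent columns, which is the assumption on the array in [1]. For $d=m<n$, it covers a Rayleigh array followed by any unknown invertible distortion, such as mutual coupling or calibration errors. Our H1 is stronger than that of [1], which allows any dynamic range and one source of zero kurtosis.

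## 3 Determining the source directions

We first recall two existing approaches, and then describe ours.

### 3.1 Approaches based on eigenmatrices

The tensor $Q$ acts on matrices by $Q(M)=\sum_pk_p(a_p^*Ma_p)\,a_pa_p^*$. When the matrices $a_pa_p^*$ are linearly independent, they span the range of this map, and one can look for the rank-one elements of that range. This idea is due to Cardoso [2] and was developed in the FOOBI algorithm [3].

For generic fourth-order tensors, it is proved to work up to rank $(m-1)^2/4$ in [4] and up to rank $(m-2)^2/2$ in [5]. Robust versions appear in [6, 7]. It cannot pass $m^2$, because the range is then generically the whole matrix space.

### 3.2 Approaches based on hierarchies of relaxations

Larger relaxations trade time for a weaker signal. For one spike in Gaussian noise, this is done with Kikuchi matrices in [9], and without logarithmic losses in [10].

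For tensor decomposition, [8] uses the sum-of-squares hierarchy. At order four, with equal weights and random sign entries, its cost is $m^{\tilde O(\ell)}$ for $n\ll m^2\ell$ and $\ell\ll m$. That paper treats every order, whereas we treat order four only.

### 3.3 Cumulant matrices of subarrays

Set $j_0=\lceil10/\varepsilon\rceil$. Choose $6j_0+3$ disjoint subarrays of $r=\lfloor m/(6j_0+3)\rfloor$ sensors each. From now on we divide $A$ by $\sqrt r$ and multiply the kurtoses by $\kappa$, so that $Q$ is multiplied by $\kappa/r^2$. After renaming $\kappa^2$ as $\kappa$, we have $1\le|k_p|\le\kappa$.

The subarrays give independent $r\times n$ *blocks* $B_1,B_2,\dots$ of $A$, whose columns have mean squared norm one. Put
$$\nu=r^{3-\varepsilon},\qquad\rho=(\nu/r^3)^{1/2}=r^{-\varepsilon/2},\qquad\tau=\rho^{1/2}.$$
Then $n\le K\nu$, $\nu\ge r^2$ and $r^{-1/2}\le\rho$.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(r^{-b})$ for every fixed $b$. We write $X\prec Y$ if $X\le r^\gamma Y$ w.h.p. for every fixed $\gamma>0$, and $O_\prec(Y)$ for a term of norm $\prec Y$. These bounds are uniform in all deterministic data, so polynomially many of them hold simultaneously.

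Let $u_p,v_p,w_p$ be the columns of $B_1,B_2,B_3$. For a unit vector $z\in\mathbb C^r$, the matrices
$$C(z)=\sum_pk_p|w_p^*z|^2u_pv_p^*,\qquad C'(z)=\sum_pk_p|u_p^*z|^2w_pv_p^*$$
are submatrices of cumulant matrices. In this section, a hat marks a quantity computed from cumulants with Frobenius error at most $1/r$.

Up to a small error, these matrices contain only the sources that are correlated with $z$.

**Proposition 1.** *There is a random $\eta\prec\tau$ such that, w.h.p., the following holds for all unit $z$. Let $x_q=|w_q^*z|^2$ and $\mathcal I=\{q:x_q>\tau\}$. Then $\sum_{q\in\mathcal I}x_q\le1+\eta$, and*
$$\Big\|\hat C(z)-\sum_{q\in\mathcal I}k_qx_q\,\tilde u_q\tilde v_q^*\Big\|\le\eta$$
*for orthonormal families $(\tilde u_q)$, $(\tilde v_q)$ with $|\tilde u_q-u_q|\le\eta$ and $|\tilde v_q-v_q|\le\eta$. The same holds for $\hat C'$, with $u$ and $w$ exchanged.*

It remains to find the vectors $z$ at which $C(z)$ is large.

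### 3.4 Joint majorization

Let $H$ be an operator on $(\mathbb C^r)^{\otimes t}$, and let $\ell\ge t$. Let $H$ act on an ordered choice of $t$ distinct factors of $(\mathbb C^r)^{\otimes\ell}$, and denote by $L(H)$ the average over all such choices. Define
$$S=\sum_pk_p\,u_pv_p^*\otimes N_p,\qquad N_p=L(w_pw_p^*).$$
This matrix is known. It is the sum over $i,j$ of the cumulant slices $\sum_pk_pw_{ip}\bar w_{jp}u_pv_p^*$, tensored with $L(e_ie_j^T)$.

For $H$ acting on $(\mathbb C^r)^{\otimes12}$, let $H_\alpha$ be its $\alpha$-th column, folded into an $r^6\times r^6$ matrix. Given a constant $K_1$, call a Hermitian $H$ a *joint majorant* of the slices if
$$\|H\|\le2,\qquad\Big\|\sum_\alpha H_\alpha H_\alpha^*\Big\|\le4,\qquad\Big\|\sum_\alpha H_\alpha^*H_\alpha\Big\|\le4,\tag{2}$$
$$\begin{pmatrix}R(H)&\hat S\\ \hat S^*&R(H)\end{pmatrix}\succeq0,\qquad R(H)=I_r\otimes\big(\tfrac14I+K_1L(H)\big).\tag{3}$$
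These conditions are convex. Condition (3) forces $H$ to be large in every source direction. Condition (2) allows those directions to be extracted.

**Proposition 2.** *There are constants $K_1,K_2$ such that, for $\ell=\lceil K_2(1+n/r^2)\rceil$, w.h.p. every Hermitian matrix within Frobenius distance $1/K$ of $H_0=\sum_p(w_pw_p^*)^{\otimes12}$ is a joint majorant.*

A joint majorant need not be close to $H_0$, but any one of them reveals all the sources. Given $H$ and a constant $J$, a *trial* consists of three operations.

- **(a)** Draw a standard complex Gaussian vector $g$. Fold each left singular vector of $\sum_\alpha g_\alpha H_\alpha$ into an $r\times r^5$ matrix. List all the left singular vectors $z_1$ of these matrices.
- **(b)** For each $z_1$, draw a uniform unit vector $z_2$ in the span of the $J$ leading left singular vectors of $\hat C(z_1)$.
- **(c)** If the two largest singular values of $\hat C'(z_2)$ differ by at least $1/2$, record a triple $(\hat u,\hat v,\hat w)$. Here $\hat w,\hat v$ are the leading left and right singular vectors of $\hat C'(z_2)$, and $\hat u$ is the leading left singular vector of $\hat C(\hat w)$.

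**Proposition 3.** *For a suitable constant $J$, w.h.p. the following holds for every joint majorant. Each recorded triple is within $K\eta$ of some $(u_q,v_q,w_q)$, up to phases. For each $p$, a trial records a triple for source $p$ with probability at least $r^{-K}$.*

## 4 A blind identification algorithm

### 4.1 The algorithm

The triples are biased by the interference of the other sources. We reduce this bias by using new sensors at each iteration.

For three blocks $B,B',B''$, let $Z$ be the $r^3\times n$ matrix with columns $b_p\otimes\bar b'_p\otimes b''_p$. Restrict $j,k,l$ in (1) to the three corresponding subarrays. This gives the $m\times r^3$ matrix
$$\Omega=A\Delta Z^*,\qquad\Delta=\operatorname{diag}(k_p).\tag{4}$$
Let $\hat\Omega$ be read from $\hat Q$ in the same way, and let $\hat Z$ be formed from a current estimate $\hat A$. The *power update* is $\hat A\leftarrow\hat\Omega\hat Z$. The *least-squares update* is $\hat A\leftarrow\hat\Omega\hat Z(\hat Z^*\hat Z)^{-1}$.

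**Step 1.** Copy the cumulants of subarrays 1–3, and add to them independent complex Gaussian variables of standard deviation $r^{-4}$. Compute a joint majorant from this copy.

**Step 2.** Run $r^K$ trials with the same copy. Keep one triple per source, treating two triples as duplicates when $|\hat w^*\hat w'|>1/2$.

**Step 3.** Form $\hat Z$ from the triples, and set $\hat A=\hat\Omega\hat Z$ using subarrays 1–3. Perform $j_0$ power updates and then $j_0$ least-squares updates, each on three subarrays not used before.

**Step 4.** Fit the cumulants of subarrays 1–4 by the Newton iteration below. Recover all the rows of $A$ by a last least-squares fit.

The noise in step 1 serves to make the triples essentially independent of the unused sensors, even when $\hat Q-Q$ depends on them. Numbering the triples as the sources, we have:

**Proposition 4.** *Suppose that the triples have errors $\prec\tau$ up to phases, and that they and $B_1,B_2,B_3$ are jointly independent of the other blocks. With exact cumulants, step 3 returns w.h.p. a matrix $A(I+\Gamma)\Lambda$ with $\|\Gamma\|\prec r^{-5}$.*

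In step 4, let $b_{1p},\dots,b_{4p}$ be the columns of $B_1,\bar B_2,B_3,\bar B_4$. The cumulants with one index in each of these subarrays form the tensor $Q_4=\sum_pk_p\,b_{1p}\otimes\dots\otimes b_{4p}$. We fit it by
$$\Phi(x)=\sum_px_{1p}\otimes x_{2p}\otimes x_{3p}\otimes x_{4p}.$$
For $i\ge2$, let $x^0_{ip}$ be the unit-norm estimate of $b_{ip}$ read from $\hat A$. Obtain the $x^0_{1p}$ by linear least squares. Let $\mathcal H^0=\{h:h_{ip}\perp x^0_{ip}\text{ for }i\ge2\}$, and let $F$ be the restriction of $\Phi'(x^0)$ to $\mathcal H^0$. Starting from $x^0$, iterate
$$x\leftarrow x+F^\#\big(\hat Q_4-\Phi(x)\big),\tag{5}$$
where $\#$ is the pseudoinverse. Finally, make a least-squares update on subarrays 2–4, taking the conjugates of $x_{2p}\otimes x_{3p}\otimes x_{4p}$ as the columns of $\hat Z$.

**Proposition 5.** *W.h.p. the following holds for every $\hat A$ with $\|\hat A-A\Lambda\|_F\le r^{-3}$ and every $\hat Q$ with $\|\hat Q-Q\|_F\le\delta'\le1/r$. After $\lceil\log_2(1/\delta')\rceil$ iterations, step 4 returns a matrix within Frobenius distance $Kr\delta'$ of $A\Lambda'$, where $\Lambda'$ is of the same kind as $\Lambda$.*

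Step 1 costs $r^{O(\ell)}$ operations. The other steps cost $r^K\log(1/\delta')$ in total.

### 4.2 Related approaches

The lifting $L$ is the symmetric-extension device of Doherty, Parrilo and Spedalieri [11]. Lancien [12] showed that it reduces Gaussian noise by a factor of order $\sqrt\ell$. Here the interference consists of the sources themselves, so we split each $N_p$ spectrally into a part that acts as noise and a part that is majorized. The noise is bounded by Lemma 1, which follows the moment comparisons of Haagerup and Thorbjørnsen [13], Buchholz [14] and Pisier [15].

Gaussian contraction under bounds such as (2) comes from [6, 16]. Power iteration followed by a correction of its bias is used in [17]. Taking new sensors at each update is modeled on sample splitting in alternating minimization [18].

Statistics of order higher than four allow more sources in polynomial time [19]; our result concerns what the fourth order alone can do. Algebraic geometry gives generic uniqueness for symmetric fourth-order tensors up to ranks of order $m^3$ [20], but no efficient algorithm.

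## 5 Application to sample cumulants

Assume H0–3, $m\ge m_0$, $E|s_p|^8\le\kappa$, and noise variances at most $m^\kappa$. Let $\hat Q$ be the sample cumulant of $T$ independent snapshots.

W.h.p. over $A$, every sensor output has eighth moment at most $m^K$. By Chebyshev's inequality and a union bound, all sample moments of order at most four then have errors at most $m^K/\sqrt T$, except with probability $m^{-2}$. Cumulants are fixed polynomials in these moments, so $\|\hat Q-Q\|_F\le m^K/\sqrt T$.

Hence, for $\delta$ as in the theorem and a constant $K'$, any $T\ge m^{K'}\delta^{-2}$ gives accuracy $\delta$ with probability at least $1-2/m$. The number of snapshots is polynomial throughout H3, and the noise covariance need not be known.

## Conclusion

For random arrays with comparable kurtoses, the number $m^2$ of eigenmatrices does not limit polynomial-time fourth-order identification. Up to $m^{3-\varepsilon}$ sources, the exponent of the cost grows at most linearly with $n/m^2$. Our constants are far too large for practical use, and we prove no matching lower bound on the cost.

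## Appendix A: Random matrix estimates

Write $G=B^*B$ for a block $B$, and $G_i=B_i^*B_i$. Conjugating a block preserves its assumptions. We use four standard facts.

**(A1)** For fixed $x,y\in\mathbb C^n$, $|x^*(G-I)y|\prec r^{-1/2}|x||y|$. Also $\|A\|^2\le K(1+n/r)$ w.h.p. These follow from Bernstein's inequality and the subgaussian norm bound [21].

**(A2)** For independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$, and $t\ge6\|\sum EY_i\|$, we have $P(\|\sum Y_i\|\ge t)\le d\,2^{-t/R}$ [22].

For independent centered matrices $Y_i$ of size at most $d\times d$, with $d\ge3$, put $\sigma^2=\max(\|\sum EY_iY_i^*\|,\|\sum EY_i^*Y_i\|)$.

**(A3)** If each $Y_i$ is a Gaussian multiple of a fixed matrix, then $E\|\sum Y_i\|\le K\sigma\sqrt{\log d}$ [22].

**(A4)** For $q\ge2$, by [23, Theorem A.1] with symmetrization and dilation,
$$\Big(E\big\|\sum Y_i\big\|^q\Big)^{1/q}\le K(q+\log d)\Big(\sigma+\big(E\max_i\|Y_i\|^q\big)^{1/q}\Big).$$

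The first lemma has no logarithmic loss as long as $\log d\le r$.

**Lemma 1.** *Let $X_1,\dots,X_n$ be fixed Hermitian $d\times d$ matrices with $\|X_p\|\le R$ and $\|\sum X_p^2\|\le rR^2$. With probability at least $1-e^{-r}$,*
$$\Big\|\sum_pu_pv_p^*\otimes X_p\Big\|\le K_0R\Big(1+\frac{\log d}r\Big),$$
*where $K_0$ depends only on $\kappa$.*

*Proof.* Call the sum $Y$. First let the entries of $u_p,v_p$ be circular Gaussian. With $p_{h+1}=p_1$,
$$\operatorname{Tr}(YY^*)^h=\sum_{p_1,q_1,\dots,p_h,q_h}\ \prod_{t=1}^h(v_{p_t}^*v_{q_t})(u_{q_t}^*u_{p_{t+1}})\ \operatorname{Tr}(X_{p_1}X_{q_1}\cdots X_{p_h}X_{q_h}).$$
Apply Wick's formula to the $u$'s and to the $v$'s. The expectation becomes $\sum_{\alpha,\beta}c_{\alpha\beta}t_{\alpha\beta}$, where $\alpha,\beta$ are matchings of the $p$-positions with the $q$-positions. The weights $c_{\alpha\beta}\ge0$ depend only on $\alpha,\beta,r$. The two matchings generate a partition of the $2h$ positions into $b(\alpha,\beta)$ classes, each of size at least two. The number $t_{\alpha\beta}$ is the sum of the traces over all labelings that are constant on these classes.

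Attach an auxiliary space $\mathbb C^n$ to each class, and read the product from right to left. At the first position met in a class, apply $\psi\mapsto\sum_pe_p\otimes X_p\psi$. At its intermediate positions, apply $\sum_pe_pe_p^T\otimes X_p$. At its last position, apply the adjoint of the first map. The composition of all these maps is the sum of the matrix products over the labelings. The three kinds of maps have norms at most $\sqrt rR$, $R$ and $\sqrt rR$. Hence
$$|t_{\alpha\beta}|\le d\,R^{2h}\,r^{b(\alpha,\beta)}.$$

In the scalar case $d=1$, $n=r$, $X_p=1$, we have exactly $t_{\alpha\beta}=r^{b(\alpha,\beta)}$. Let $U,V$ be independent $r\times r$ circular Gaussian matrices with entries of variance $1/r$. It follows that
$$E\|Y\|^{2h}\le dR^{2h}E\operatorname{Tr}(UV^*VU^*)^h\le dr\,R^{2h}\big(E\|U\|^{2h}\big)^2.$$
Gaussian concentration gives $(E\|U\|^{2h})^{1/2h}\le K(1+\sqrt{h/r})$. Therefore
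$$(E\|Y\|^{2h})^{1/2h}\le K(dr)^{1/2h}R\,(1+h/r).\tag{6}$$

For general entries, split $u_p,v_p$ into real and imaginary parts. Each of the four resulting sums is bilinear in two independent real arrays. We use the comparison principle [24, Lemma 4.6]: for independent symmetric real variables with $P(|\xi_i|>t)\le KP(|g_i|>t)$ for all $t>0$, every moment of $\|\sum\xi_iy_i\|$ is at most that of $K\|\sum g_iy_i\|$. Apply it to each array in turn, with suitably scaled real Gaussians $g_i$. Jensen's inequality then replaces these by circular Gaussians. So (6) persists with a larger $K$.

Take $h=r+\lceil\log d\rceil$ and apply Markov's inequality. ∎

Let $\|X\|_{rc}$ be the largest Euclidean norm of a row or column of $X$. Recall Schur's inequalities: $\|X\circ Y\|\le\|X\|\|Y\|$ always, and $\|X\circ Y\|\le\|Y\|\max_pX_{pp}$ when $X\succeq0$.

**Lemma 2.** *Let $X,P,R,P_i,R_i$ be fixed $n\times n$ matrices.*

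*(i) If $\|P\|,\|R\|\le1$, then $\|X\circ(P^*(G-I)R)\|\prec r^{-1/2}\|X\|_{rc}+r^{-1}\|X\|$.*

*(ii) For three independent blocks,*
$$\big\|(P_1^*G_1R_1)\circ(P_2^*G_2R_2)\circ(P_3^*G_3R_3)-(P_1^*R_1)\circ(P_2^*R_2)\circ(P_3^*R_3)\big\|\prec\rho\prod_i\|P_i\|\|R_i\|.$$

*Proof.* (i) Let $\beta_i$ be the rows of $B$. Put $D_i=\operatorname{diag}(\beta_iP)$, $D_i'=\operatorname{diag}(\beta_iR)$ and $Y_i=D_i^*XD_i'$. The matrix to be bounded is $\sum_{i\le r}(Y_i-EY_i)$.

The entries of $D_i,D_i'$ are subgaussian with parameter $K/\sqrt r$. So $\max_i\|Y_i\|\prec\|X\|/r$, and this bound also holds in every fixed moment. Splitting on the event $\|D_i'\|^2\le r^{\gamma-1}$ gives, for large $r$,
$$EY_iY_i^*\preceq r^{\gamma-2}(XX^*)\circ(P^*P)+r^{-3}\|X\|^2I.$$
By Schur's inequality, $\|(XX^*)\circ(P^*P)\|\le\|X\|_{rc}^2$. The same argument bounds $EY_i^*Y_i$. Now apply (A4).

(ii) Normalize the $P_i,R_i$ to norm one. Write $P_i^*G_iR_i=P_i^*R_i+F_i$ and expand. By (A1), the entries of $F_i$ are $\prec r^{-1/2}$. Start from the all-ones matrix and apply (i) successively. For $X_j=F_1\circ\dots\circ F_j$ we get
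$$\|X_j\|_{rc}\prec(\nu/r^j)^{1/2},\qquad\|X_j\|\prec(\nu/r^j)^{1/2}+\nu/r^j.\tag{7}$$
Thus $\|X_3\|\prec\rho$. Every other error term is the entrywise product of a fixed contraction with one or two of the $F_i$. By (i), its norm is $\prec r^{-1/2}\le\rho$. ∎

**Lemma 3.** *Let $b_{ip}$, $1\le i\le4$, be the columns of four independent blocks. Let $\mathcal J=\Phi'(b)$ and $\mathcal H=\{h:h_{ip}\perp b_{ip}\text{ for }i\ge2\}$. The singular values of $\mathcal J$ restricted to $\mathcal H$ are $1+O_\prec(\rho)$, and $\|\mathcal J\|\le K$ w.h.p.*

*Proof.* Split $\mathcal J^*\mathcal J$ according to the index $i$. The first diagonal block is $(G_2\circ G_3\circ G_4)\otimes I_r$, which is $I+O_\prec(\rho)$ by Lemma 2. The other diagonal blocks are alike.

Consider the off-diagonal block $(1,2)$; the others are again alike. Its form is
$$\sum_{p,q}(G_3\circ G_4)_{pq}\,(h_{1p}^*b_{1q})(b_{2p}^*h_{2q}).$$
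On $\mathcal H$ the terms with $p=q$ vanish. So it suffices to bound
$$Y=\sum_{p,q}X_{pq}\,e_pe_q^T\otimes b_{1q}b_{2p}^*,$$
where $X$ is the off-diagonal part of $(G_3-I)\circ(G_4-I)$. Put $a=\nu/r^2\in[1,r]$. By (A1) and (7), we have $|X_{pq}|\prec1/r$, $\|X\|_{rc}\prec\sqrt a$ and $\|X\|\prec a$.

Given the other blocks, $Y$ is a linear series in the independent entries of the first block. Its two variance norms are
$$r^{-1}\|(XX^*)\circ G_2\|\qquad\text{and}\qquad\max_q\Big\|\sum_p|X_{pq}|^2b_{2p}b_{2p}^*\Big\|.$$
The second is $\prec r^{-2}\nu/r=\rho^2$. For the first, $XX^*$ has diagonal entries $\prec a$, rows of norm $\prec a^{3/2}$, and norm $\prec a^2$. Lemma 2(i) gives
$$\|(XX^*)\circ G_2\|\prec a+a^{3/2}r^{-1/2}+a^2/r\le3a.$$
So the first variance norm is also $\prec a/r=\rho^2$. Each summand of the series is a subgaussian scalar of unit variance times a matrix of norm at most $\sigma$. Thus (A4) yields $\|Y\|\prec\rho$.

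Finally, a component of $h_{ip}$ along $b_{ip}$ can be moved to $h_{1p}$ without changing $\mathcal Jh$. This changes $|h|$ by at most a constant factor upwards, so $\|\mathcal J\|\le K$. ∎

## Appendix B: Proofs

By (A1), w.h.p. all columns of all blocks have norm $1+o(1)$. We use this without further mention.

**Proof of Proposition 1.** Take an $r^{-5}$-net of the unit sphere, of size $d\le\exp(Kr\log r)$. For fixed $z$, the variables $\min(x_q,\tau)^2$ are independent and lie in $[0,\tau^2]$. Their total mean is at most $Kn/r^2\le Kr\tau^4$. By (A2), their sum exceeds $r\tau^2\log^2r$ with probability at most $2^{-r\log^2r}$. So w.h.p. this happens at no point of the net.

Condition on $B_3$. Let $X_q$ be the diagonal matrix, indexed by the net, with entries $k_q\min(x_q,\tau)$. Lemma 1 with $R=\kappa\tau\log r$ gives
$$\max_z\Big\|\sum_qk_q\min(x_q,\tau)\,u_qv_q^*\Big\|\prec\tau$$
on the net. The sum is $Kn$-Lipschitz in $z$, so the bound holds on the whole sphere. Thus, uniformly in $z$,
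$$\hat C(z)=\sum_{q\in\mathcal I}k_q(x_q-\tau)\,u_qv_q^*+O_\prec(\tau).$$

By (A1), all sets of at most $\lceil2/\tau\rceil$ columns of a block simultaneously have Gram matrix $I+O_\prec(r^{-1/2}/\tau)$, which is $I+O_\prec(\tau)$. On any such set, $\sum x_q\le1+O_\prec(\tau)<2$. Since $x_q>\tau$ on $\mathcal I$, this forces $|\mathcal I|<2/\tau$ and proves the first claim.

Take for $(\tilde u_q)$ and $(\tilde v_q)$ the polar factors of the matrices $(u_q)_{q\in\mathcal I}$ and $(v_q)_{q\in\mathcal I}$. They differ from these matrices by $O_\prec(\tau)$ in operator norm, which proves the second claim. The argument for $\hat C'$ is the same. ∎

**Proof of Proposition 2.** For any constant $K_2$, H3 gives $\ell\log r=o(r)$.

*Condition (2).* Put $f_p=w_p^{\otimes6}$ and $y_p=w_p^{\otimes12}$. The families $(f_p)$, $(y_p)$ and $(\bar y_p\otimes f_p)$ have Gram matrices with diagonal entries $1+o(1)$ and off-diagonal absolute row sums $\prec\nu r^{-3}$. By Gershgorin's theorem, these Gram matrices have norm $1+o(1)$.

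Now $H_0=\sum_py_py_p^*$. Its folded columns, placed side by side, form the matrix $\sum_pf_p(\bar y_p\otimes f_p)^T$. Stacked, they form its transpose. So all three norms in (2) are at most $1+o(1)$ at $H_0$.

*A variance bound.* Put $L_{ij}=L(e_ie_j^T)$, so that $N_p=\sum_{ij}w_{ip}\bar w_{jp}L_{ij}$. The matrix $\ell^2\sum_{ij}L_{ij}^*L_{ij}$ is $\ell rI$ plus $\ell(\ell-1)$ transpositions of tensor factors. Hence $\|\sum_{ij}L_{ij}^*L_{ij}\|\le2r/\ell$.

By the symmetry in H2, the off-diagonal terms of $N_p$ belonging to distinct pairs $\{i,j\}$ are uncorrelated. For a unit vector $\psi$, therefore,
$$E\Big|\sum_{i\ne j}w_{ip}\bar w_{jp}L_{ij}\psi\Big|^2\le\frac2{r^2}\sum_{ij}|L_{ij}\psi|^2\le\frac4{\ell r}.$$
The terms with $i=j$ form a diagonal matrix whose entries are averages of numbers $|w_{ip}|^2$. These entries have second moments at most $K/r^2$. So $\|EN_p^2\|\le K/(\ell r)$.

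Set $\theta=1/(16K_0\kappa)$. Choose $K_2$ so that $6Kn/(\ell r)\le\theta^2r$ and $\theta\ell\ge44$. Apply (A2) to the matrices $N_p^2\,1\{|w_p|^2\le2\}$. Its failure probability is at most $r^\ell2^{-\theta^2r/4}$, so w.h.p.
$$\Big\|\sum_pN_p^2\Big\|\le\theta^2r.\tag{8}$$

*Small eigenvalues.* Write $N_p=N_p'+N_p''$, where $N_p'$ keeps the eigenvalues at most $\theta$. Split $S=S'+S''$ accordingly. Condition on $B_3$. By (8), Lemma 1 applies with $X_p=k_pN_p'$, $R=\kappa\theta$ and $d=r^\ell$. It gives $\|S'\|\le2K_0\kappa\theta=1/8$ w.h.p.

*Large eigenvalues.* The eigenvalues of $N_p$ are $x=|w_p|^2j/\ell$ for $0\le j\le\ell$. On the $j$-th eigenspace, $L((w_pw_p^*)^{\otimes12})$ equals
$$|w_p|^{24}\,\frac{j(j-1)\cdots(j-11)}{\ell(\ell-1)\cdots(\ell-11)}\ \ge0.$$
If $x>\theta$, then $j\ge22$, and this number is at least $(x/2)^{12}\ge2^{-12}\theta^{11}x$. With $K_1=2^{13}\kappa\theta^{-11}$, it follows that $2\kappa\sum_pN_p''\preceq K_1L(H_0)$. Moreover $\|k_pu_pv_p^*\|\le2\kappa$, so
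$$\begin{pmatrix}2\kappa I&k_pu_pv_p^*\\k_pv_pu_p^*&2\kappa I\end{pmatrix}\otimes N_p''\succeq0.$$

Sum these inequalities over $p$. The matrix $\hat S-S$ is an average of matrices whose norms are at most the Frobenius error of the cumulants, so $\|\hat S-S\|\le1/r$. Hence, at $H_0$, the matrix in (3) is $\succeq(1/8-1/r)I$.

A change of $H$ of Frobenius norm $c$ changes $R(H)$ by at most $K_1c$, and changes the norm of each unfolding of $H$ by at most $c$. A ball of constant radius is therefore feasible. ∎

**Proof of Proposition 3.** We work on the event of Proposition 1, with $\eta=o(1)$.

*Recorded triples are correct.* If the test in (c) is passed, the orthogonal sum approximating $\hat C'(z_2)$ has a leading singular gap of at least $1/3$. By the perturbation bound for singular vectors, $\hat w,\hat v$ are within $K\eta$ of some $w_q,v_q$, up to phases. For $z=\hat w$ we then have $x_q=1+O(\eta)$, and the other $x_{q'}$ with $q'\in\mathcal I$ sum to $O(\eta)$. So $\hat u$ is within $K\eta$ of $u_q$, up to a phase.

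*The majorant is large at each source.* Fix $p$, and put $z=w_p/|w_p|$, $f=z^{\otimes6}$ and $y=z^{\otimes12}$. Restrict (3) to vectors whose last $\ell$ factors equal $z$. This gives
$$\|\hat C(z)\|\le\tfrac14+K_1\,y^*Hy.$$
By Proposition 1, $\|\hat C(z)\|\ge1-o(1)$. Hence $y^*Hy\ge c_1:=1/(2K_1)$.

*Operation (a).* We use the following observation. Suppose that $\|Y\|\le3$, that the singular value $\sigma_{j+1}(Y)$ is at most $c/2$, and that $|Y^*f|\ge c$ for a unit vector $f$. If $P$ projects on the $j$ leading left singular vectors, then $c\le3|Pf|+c/2$. So one of these vectors has inner product with $f$ of modulus at least $c/(6\sqrt j)$.

Write $g=\zeta y+g'$, where $\zeta=y^*g$ is independent of $g'$. By Jensen's inequality, (2) and (A3), we have $E\|\sum g'_\alpha H_\alpha\|\le K\sqrt{\log r}$. Also $P(|\zeta|\ge b\sqrt{\log r})=r^{-b^2}$. For a large constant $b$, with probability at least $r^{-b^2}/2$, we therefore have
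$$Y:=\zeta^{-1}\sum_\alpha g_\alpha H_\alpha=Y_0+Y_1,\qquad\|Y_1\|\le c_1/8,$$
where $Y_0$ is the folded vector $Hy$.

Here $\|Y_0\|_F\le2$ and $f^*Y_0\bar f=y^*Hy\ge c_1$. Thus $\|Y\|\le3$, $|Y^*f|\ge c_1/2$, and $\sigma_{j+1}(Y)\le2/\sqrt j+c_1/8$. The observation, with a constant $j$, gives a left singular vector $h$ with $|f^*h|\ge c_2$ for a constant $c_2>0$.

Fold $h$ into an $r\times r^5$ matrix $Y'$. Then $\|Y'\|_F=1$ and $|Y'^*z|\ge c_2$. A second use of the observation gives a listed $z_1$ with $|w_p^*z_1|^2\ge c_3$ for a constant $c_3>0$.

*Operation (b).* By Proposition 1, $\sigma_{J+1}(\hat C(z_1))\le\kappa/J+o(1)$, and $\hat C(z_1)\tilde v_p=k_px_p\tilde u_p+o(1)$ with $|k_p|x_p\ge c_3$. So $u_p$ is within $\kappa/(c_3J)+o(1)$ of the span used in (b). Choose $J$ to make this distance at most $1/(100\kappa)$. The span has constant dimension, so with constant probability
$$|u_p^*z_2|^2\ge1-\frac1{8\kappa}.$$

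*Operation (c).* In the orthogonal sum for $\hat C'(z_2)$, the coefficient of source $p$ now has modulus at least $7/8$. Every other coefficient has modulus at most $1/8+o(1)$. The test is passed, and the recorded triple belongs to $p$. ∎

**Proof of Proposition 4.** By (4), each estimate is $A$ times a coefficient matrix, which is $\Delta Z^*\hat Z$ or $\Delta Z^*\hat Z(\hat Z^*\hat Z)^{-1}$. We write this matrix as $M\Lambda$, where $M=I+\Gamma$ and $\Gamma$ has zero diagonal. It depends only on the triples and on the blocks already used. After conditioning, (A1) and Lemma 2 therefore apply to the next three blocks with $M$ fixed.

Rescaling the columns of $\hat A$ only rescales the columns of an update, so we may take $\Lambda=I$ when analyzing one update. We show below that the factor following $\Delta$ then has columns $e_p+o(1)$. Multiplying such a column by $\Delta$ and dividing it by its $p$-th entry is a $K$-Lipschitz operation. Likewise, a factor $I+\Gamma'$ with $\|\Gamma'\|=o(1)$ leads to $\|\Gamma_{\rm new}\|\le K\|\Gamma'\|$. Since the number of updates is bounded, the moduli in $\Lambda$ stay in $[1/K,K]$.

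*Initial estimate.* Lemma 2 gives $\|Z^*Z-I\|\prec\rho$. Up to phases, the columns of $\hat Z$ are within $O_\prec(\tau)$ of those of $Z$. So every column of the initial $\Gamma$ has norm $\prec\tau$.

*Power updates.* These turn the bound on columns into a bound on the operator norm. Let $G_1,G_2,G_3$ now refer to the three new blocks, and put $\psi(X)=X\circ\bar X\circ X$. The columns of $Z^*\hat Z$ are the images of the columns of $M$ under
$$\varphi(x)=(G_1x)\circ\overline{(G_2x)}\circ(G_3x).$$

Consider a comparison sequence $\tilde M=I+\tilde\Gamma$, started at $I$ and updated with the same blocks. For this sequence, Lemma 2 gives
$$Z^*\hat Z=\psi(\tilde M)+O_\prec(\rho)=I+\psi(\tilde\Gamma)+O_\prec(\rho).$$
By induction, $\|\tilde\Gamma\|\prec\rho$ at every update.

Let $x,\tilde x$ be the $p$-th columns of $M,\tilde M$. Put $y=x-\tilde x$ and $\mu=r^{-1/2}$. We have $y_p=0$ and, inductively, $|y|\prec\tau$. By (A1),
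$$|\varphi(x)_q-\varphi(\tilde x)_q|\prec(|y_q|+\mu|y|)\,(|x_q|+|\tilde x_q|+\mu)^2.$$
For $q=p$ this is $\prec\mu|y|$. Over $q\ne p$, its Euclidean norm is
$$\prec\tau^2|y|+\mu|y|\,(\tau^2+\mu^2\sqrt\nu)\le3\rho|y|.$$
Each update thus multiplies $|y|$ by $O_\prec(\rho)$. After $j_0$ updates, $\|M-\tilde M\|\prec\sqrt n\,\rho^{j_0}\prec r^{-3}$. Consequently $\|\Gamma\|\prec\rho$.

*Least-squares updates.* Lemma 2 gives $\hat Z^*\hat Z=\psi(M^*M)+O_\prec(\rho)=I+O_\prec(\rho)$. We also have
$$Z^*\hat Z(\hat Z^*\hat Z)^{-1}=I-(\hat Z-Z)^*\hat Z\,(\hat Z^*\hat Z)^{-1}.$$
Expand $\hat Z-Z$ into seven terms, each containing $\Gamma$ at least once. Applying Lemma 2(ii) to each term gives
$$(\hat Z-Z)^*\hat Z=\psi(M^*M)-\psi(M)+O_\prec(\rho\|\Gamma\|).$$
For $\|Y\|\le1$, Schur's inequality gives $\psi(I+Y)=I+I\circ(2Y+\bar Y)+O(\|Y\|^2)$. Since $\Gamma$ has zero diagonal, both $\psi(M)$ and $\psi(M^*M)$ equal $I+O(\|\Gamma\|^2)$. Hence $\|\Gamma_{\rm new}\|\prec\rho\|\Gamma\|$. After $j_0$ updates, $\|\Gamma\|\prec\rho^{j_0}\le r^{-5}$. ∎

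**Proof of Proposition 5.** For $i\ge2$, let $x^\star_{ip}$ be the multiple of $b_{ip}$ with $(x^0_{ip})^*x^\star_{ip}=1$. Let $x^\star_{1p}$ be the multiple of $b_{1p}$ that makes the $p$-th terms of $\Phi(x^\star)$ and $Q_4$ equal. Then $x^\star\in x^0+\mathcal H^0$, and all these multipliers have moduli in $[1/K,K]$.

The factors with $i\ge2$ have total error at most $Kr^{-3}$. By Lemma 2, the matrix with columns $x^0_{2p}\otimes x^0_{3p}\otimes x^0_{4p}$ therefore has singular values $1+o(1)$. Since $\|A\|\le Kr$, the least-squares error in the first factor is at most $K(r^{-2}+\delta')$. So $|x^0-x^\star|=o(1)$.

Lemma 3 shows that $\Phi'(x^\star)$ has norm at most $K$ and is bounded below by $1/K$ on $\mathcal H$. The orthogonal projectors on $\mathcal H$ and $\mathcal H^0$ differ by $o(1)$. Write $x_p$ for the four factors of source $p$. Within distance one of $x^\star$,
$$|(\Phi'(x)-\Phi'(x'))h|\le K\sum_p|x_p-x'_p||h_p|\le K|x-x'||h|.$$
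It follows that $F$ is injective and $\|F^\#\|\le K$.

An iteration of (5) replaces $x-x^\star$ by
$$F^\#\big(F(x-x^\star)-\Phi(x)+\Phi(x^\star)+\hat Q_4-Q_4\big).$$
On a ball of small constant radius around $x^\star$, this has norm at most $\frac12|x-x^\star|+K\delta'$. The iterates stay in that ball, and the last one has error at most $K\delta'$.

At $x^\star$ and with exact cumulants, the final least-squares update returns exactly $A\Lambda'$. The matrix $\hat Z$ actually used has singular values $1+o(1)$ and Frobenius error at most $K\delta'$. The output error is thus at most $K(1+\|A\|)\delta'\le Kr\delta'$. ∎

**Proof of the Theorem.** After rescaling, the cumulants have error at most $\delta'=K\delta/r^2$.

Given $A$ and $\hat Q$, compare the noisy copy of step 1 with the one that would be formed from $Q$. These are two Gaussian laws with the same covariance, at total variation distance at most $r^4\delta'$. This is at most $r^{-2}$ when the exponent in $\delta\le m^{-K}$ is large enough. By coupling, outside an event of probability $r^{-2}$, steps 1 and 2 run on $Q$ plus noise independent of $A$. That noise has Frobenius norm at most $1/r$ w.h.p.

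By Proposition 2, the joint majorants contain a ball of constant radius. By (2), they lie in a ball of radius $2r^6$. Eigendecompositions of size $r^{O(\ell)}$ test (2) and (3) and provide separating hyperplanes. The ellipsoid method therefore finds a joint majorant in $r^{O(\ell)}\le m^{K(1+n/m^2)}$ operations.

By Proposition 3, polynomially many trials find all the sources w.h.p. By (A1), the duplicate test keeps exactly one triple for each source. These triples depend only on $B_1,B_2,B_3$ and on independent draws, so Proposition 4 applies. With exact cumulants, step 3 has error $\|A\Gamma\Lambda\|_F\prec r^{-7/2}$.

Step 3 consists of a bounded number of rational maps. Along the exact run, their arguments have polynomial size, and the Gram matrices they invert have bounded inverses. Their composition is therefore $r^K$-Lipschitz within distance $r^{-K}$ of $Q$. For a large enough exponent in $\delta\le m^{-K}$, the actual output of step 3 is within $r^{-3}$ of $A\Lambda$.

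Proposition 5 now gives error at most $Kr\delta'$. Multiplying by $\sqrt r$ restores the original scale and gives error at most $K\delta/\sqrt r\le\delta$. The total failure probability is $O(r^{-2})$, which is at most $1/m$ for large $m$. ∎

**Proof of the Corollary.** From the eigendecomposition of $R_y$, form a $d\times m$ matrix $W$ such that $WR_yW^*=I_d$ and $W^\#W$ projects on the range of $A$. Then $WA$ has orthonormal rows and the same row space as $A$.

Draw independently a Haar unitary $d\times d$ matrix $V$ and a standard complex Gaussian $d\times n$ matrix $X$. By H2′, $VWA$ is uniform among the matrices with orthonormal rows. The polar factor of a Gaussian matrix has this same law and is independent of its positive factor. Hence, with $P=(XX^*)^{1/2}VW$, the matrix $PA$ is standard complex Gaussian and satisfies H2.

The cumulants of $Px$ are computed from $Q$ by multilinearity. Apply the theorem to them with accuracy $\min(\delta/d,d^{-K})$, and multiply the output by $P^\#$. We have $P^\#PA=A$ and $\|P^\#\|\le\|A\|/\sigma_{\min}(X)$.

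For a square $d\times d$ standard complex Gaussian matrix, $d\sigma_{\min}^2$ is exponential with mean one [25]. Applying this to $d$ columns of $X$ gives $\sigma_{\min}(X)\ge1/d$ with probability at least $1-1/d$. The claim follows. ∎
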